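# How far underparameterization protects against spurious correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting a minority group is known to work for very small models and to fail for models that interpolate the training data. We ask how large a model can be before it fails, if we may replace reweighting by the best possible loss. In the explicit-memorization model of Sagawa et al. (2020), we answer this for all objectives that are monotone in the training margins, convex or not. The threshold lies at order $n_{\rm min}\log(n_{\rm maj}/n_{\rm min})$ features, whereas interpolation needs order $n_{\rm maj}$. Between the two, no choice of weights, margins or loss shape beats chance on the minority. We determine the exact threshold at fixed group proportions, and the optimal worst-group error under heavy imbalance. Both are attained by convex objectives. The lower bounds come from an order property of minimizers combined with Gaussian isoperimetry. The failure they describe needs neither zero training error nor a minimum-norm bias.

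## 1. Introduction

Sagawa et al. (2020) analyze a linear model with one core feature, one spurious feature and $N$ noise features. Their theorem compares two extremes. At $N=0$, reweighted logistic regression ignores the spurious feature. For all sufficiently large $N$, it becomes the max-margin classifier and misclassifies most of the minority. They trace the difference to the minimum-norm bias that selects among classifiers with zero training error. Later work repaired the large-$N$ case by changing the loss, for example through group-dependent margins (Kini et al., 2021) or polynomial tails (Wang et al., 2022).

This suggests that a suitable loss exists at every model size: weights below the interpolation threshold, and margins above it. We show that there is a range of sizes where no loss that rewards larger margins works. The range lies below the interpolation threshold, and the ratio of its endpoints grows without bound with the group imbalance.

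The reason is that an underparameterized model can still memorize a small group. Doing so costs the majority some margin. Learning a direction that generalizes to the minority also costs the majority some margin, because that direction works against the spurious correlation. With enough noise features, memorization is the better trade on every training example at once. Then the way in which the examples are weighed no longer matters.

We give a finite-sample impossibility result, the exact threshold, and the exact optimal error (Section 3). All three rest on one lemma about the sign of a fitted coefficient (Section 4). We then show that the obstruction is not a lack of information: a quadratic objective that penalizes large margins can have vanishing error where every monotone objective has error tending to one (Section 5).

## 2. Setup

**Data.** Each example has a label $y\in\{\pm1\}$, an attribute $a\in\{\pm1\}$ and independent features

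$$x_{\rm core}\sim\mathcal N(y,\sigma_{\rm core}^2),\qquad x_{\rm spu}\sim\mathcal N(a,\sigma_{\rm spu}^2),\qquad x_{\rm noise}\sim\mathcal N(0,\sigma_{\rm noise}^2I_N/N).$$

There are $n_{\rm maj}$ training examples with $a=y$ and $n_{\rm min}$ with $a=-y$. Let $n=n_{\rm maj}+n_{\rm min}$ and $R=n_{\rm maj}/n_{\rm min}>1$. We assume $0<\sigma_{\rm spu}<\sigma_{\rm core}$, so the spurious-core information ratio $r=\sigma_{\rm core}^2/\sigma_{\rm spu}^2$ exceeds one.

Rescaling features does not affect unregularized training. We therefore let $z_i$ be $y_ix_i$ with every coordinate scaled to unit variance. Then $z_i\sim\mathcal N(\mu_{\rm maj},I)$ or $\mathcal N(\mu_{\rm min},I)$, where

$$\mu_{\rm maj}=[\sigma_{\rm core}^{-1},\sigma_{\rm spu}^{-1},0],\qquad \mu_{\rm min}=[\sigma_{\rm core}^{-1},-\sigma_{\rm spu}^{-1},0].$$

These vectors span the *signal plane*. Put

$$s^2=\sigma_{\rm core}^{-2}+\sigma_{\rm spu}^{-2},\qquad \theta=\frac{r-1}{r+1},\qquad s'=s\sqrt{1-\theta^2}.$$

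Both means have norm $s$, and $\mu_{\rm maj}\cdot\mu_{\rm min}=-\theta s^2$. Let $Z$ have rows $z_i$, and let $M=\mathbb EZ$. We write $(p;q)\in\mathbb R^n$ for the vector equal to $p$ on the majority and $q$ on the minority.

**Objectives and metrics.** A model $w\ne0$ has training margins $Zw$ and worst-group error

$${\rm Err_{wg}}(w)=\Phi(-\gamma(w)),\qquad \gamma(w)=\frac{\min(\mu_{\rm maj}\cdot w,\ \mu_{\rm min}\cdot w)}{\|w\|}.$$

The data is *separable* if $Zw\ge0$ for some $w\neq0$.

**Definition 1.** A *monotone objective* is a lower semicontinuous function $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is nonincreasing in each coordinate. It may depend on the labels, groups and population parameters, but not on the sampled features. A vector $m$ is *unsaturated* if $F(m+c\mathbf 1)<F(m)$ for all $c>0$. A *solution* is a nonzero global minimizer $w$ of $F(Zw)$ for which $Zw$ is unsaturated.

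The last condition excludes plateaus, such as a hinge loss that has reached zero. It holds automatically for strictly decreasing losses. The class contains reweighting with any weights, group DRO, additive and multiplicative margin adjustments, polynomially tailed losses, non-convex losses such as the focal loss, and hard lower bounds on margins. On non-separable data, the reweighted estimator of Sagawa et al. is almost surely a solution, up to scale.

Throughout, $\xi\sim\mathcal N(0,1)$ and $\psi(t)=\mathbb E(\xi-t)_+^2$. "With high probability" (w.h.p.) means with probability tending to one.

## 3. Underparameterized models can fail under every monotone objective

### 3.1 A range of sizes where no objective works

**Theorem 1.** *Let*

$$N^*=n_{\rm min}\Big(\frac{2\log R}{\theta^2}+\frac32\Big),$$

*and suppose that $\Delta=\sqrt{N-1}-\sqrt{N^*}>0$. For every monotone objective, the probability that some solution has minority error below $1/2$ is at most*

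$$\frac32e^{-u^2/2},\qquad\text{where}\quad u=\frac{\theta s\,\Delta}{\theta s+\sqrt{2\log R}}.$$

*On the other hand, if $\Delta'=\sqrt{n_{\rm maj}\psi(s)-1}-\sqrt{N+2}>0$, the data is separable with probability at most $2e^{-\Delta'^2/4}$.*

For example, take $n_{\rm min}=100$ and $n_{\rm maj}=200{,}000$, the smallest sizes allowed in the theorem of Sagawa et al. Let $\sigma_{\rm core}=3$, $\sigma_{\rm spu}=1$ and $N=10{,}000$. There are twenty examples per parameter, and the data is non-separable with overwhelming probability. Yet any given monotone objective beats chance with probability below $10^{-16}$. By a union bound, tuning over a large family of objectives does not help, even if the tuning uses test data.

### 3.2 The exact threshold

The optimal threshold is attained by logistic regression with a learned group offset, which is discarded at test time:

$$F^{\rm off}_t(m)=\min_{c\in\mathbb R}\sum_i\log\big(1+e^{-m_i-c\,(t;-1)_i}\big).$$

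**Theorem 2.** *Fix $\sigma_{\rm core}$ and $\sigma_{\rm spu}$. Let $n\to\infty$ with $n_{\rm maj}/n\to p\in(1/2,1)$ and $N/n\to\delta>0$. Let $\delta^*$ be the minimum over $(v,c)\in\mathbb R^2$ of*

$$J(v,c)=p\,\mathbb E\big(\sqrt{1+v^2}\,\xi-s'v-\theta c\big)_+^2+(1-p)\,\mathbb E\big(\sqrt{1+v^2}\,\xi+c\big)_+^2 .$$

*(a) If $\delta<\delta^*$, there are $t\in(\theta,1)$ and $\epsilon>0$ such that w.h.p. $F_t^{\rm off}$ has a solution with ${\rm Err_{wg}}\le1/2-\epsilon$.*

*(b) Suppose $\delta>\delta^*$ and $J$ has a minimizer with $c>0$. There is $\epsilon>0$ such that, for every sequence of monotone objectives, w.h.p. every solution has ${\rm Err_{wg}}\ge1/2+\epsilon$.*

The condition $c>0$ holds for all $p$ close enough to one. Indeed, $J\ge p\,\psi(s')$ whenever $c\le0$, while $\delta^*\le\lim N^*/n$ by taking $v=0$ in $J$. This upper bound tends to zero as $p\to1$. In contrast, separability requires $\delta\ge p\,\psi(s)$.

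### 3.3 The optimal worst-group error

Under heavy imbalance, the best attainable error has a closed form. Let

$$\kappa=N/n_{\rm min},\qquad L=\log(n_{\rm maj}/N),\qquad \tau=\sqrt{\min(\kappa,2L)}.$$

**Theorem 3.** *Fix $\theta$ and let $n_{\rm min},\kappa,L\to\infty$, with $s$ bounded away from zero and $s=o(\tau)$. Define*

$$\gamma^*=s^2\Big(\frac1{\sqrt\kappa}-\frac\theta\tau\Big).$$

*For every $\epsilon>0$ the following hold.*

*(a) For every sequence of monotone objectives, w.h.p. every solution has $\gamma(w)\le\gamma^*+\epsilon s^2/\tau$.*

*(b) For suitable $t\in(0,1)$, w.h.p. the convex monotone objective*

$$F^{\exp}_t(m)=\log\Big(\frac1{n_{\rm maj}}\sum_{i\in\rm maj}e^{-m_i}\Big)-\frac t{n_{\rm min}}\sum_{i\in\rm min}m_i$$

*has a solution with $\gamma(w)\ge\gamma^*-\epsilon s^2/\tau$.*

The sign of $\gamma^*$ changes at $\kappa=2L/\theta^2$, so the leading constant in $N^*$ is sharp. If $\sqrt L\ll s^2\ll L$, the optimal error jumps at this point from $o(1)$ to $1-o(1)$. Non-convexity brings no gain to leading order.

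### 3.4 The mechanism

Moving along $\mu_{\rm min}/s^2$ raises minority margins by $1$ and lowers majority margins by $\theta$, in expectation. The model can instead raise its minority training margins by $1$ through the noise features. This perturbs the majority margins with standard deviation about $\kappa^{-1/2}$. After the few worst cases are also memorized, no majority margin falls by more than about $\sqrt{2\log R/\kappa}$. This is less than $\theta$ once $N$ passes $N^*$. The next section turns this comparison into a proof.

## 4. Theoretical analysis

Write $\mathbb B(x,\varrho)$ for the closed Euclidean ball. For a unit vector $f\in\mathbb R^{N+2}$, define the open convex cone

$$C_f=\{Zw:w\perp f\}+(0,\infty)^n.$$

It contains the changes in margins that are strictly better than some change available without using $f$.

**Lemma 1 (Sign of a coefficient).** *Fix a monotone objective and a unit vector $f$.*

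*(i) Almost surely, no two solutions satisfy $w\cdot f>0>w'\cdot f$.*

*(ii) For $\varrho>0$, the probability that $\mathbb B(Mf,\varrho)\subset C_f$ and some solution has $w\cdot f<0$ is at most $\Phi(-\varrho)$.*

*Proof sketch.* Condition on all directions other than $f$. If the column $Zf$ receives a positive coefficient, it cannot receive a negative one after being shifted by an element of $C_f$. By symmetry, a centered column receives a negative coefficient with probability at most $1/2$. A mean that lies at depth $\varrho$ inside $C_f$ is at least as good as any shift of length $\varrho$, so isoperimetry applies. The full proof is in Appendix A.2.

Applying (i) to a countable dense set of directions shows that **almost surely all solutions are positive multiples of one another**, however non-convex $F$ is.

The lemma also controls the size of a coefficient. Below, $e,\bar e$ is an orthonormal basis of the signal plane, and $G'$ consists of $N-1$ of the noise columns of $Z$.

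**Proposition 1 (Forced learning).** *Let $N\to\infty$ and $\rho\sqrt N\to\infty$. Suppose that w.h.p.*

$$\mathbb B(Me,\rho\sqrt N)\subset{\rm range}(G')+\mathbb R\,Z\bar e+(0,\infty)^n.$$

*Then for each $\eta\in(0,1)$, w.h.p. every solution has $w\cdot e\ge(1-\eta)\rho\|w_{\rm noise}\|$.*

*Proof sketch.* Apply Lemma 1 to a random noise direction tilted slightly towards $e$. If $w\cdot e$ were too small, that direction would receive a negative coefficient more often than the lemma permits. The full proof is in Appendix A.4.

**Proposition 2 (Limited learning).** *Let $D=\|Me\|$, or $D=0$ if $F$ is invariant under translation along $Me$. For $b,u>0$, the probability that some solution has $|w\cdot e|>b\|w_{\rm noise}\|$ is at most*

$$\Phi(-u)+e^{D^2/2+Du}(1+b^2)^{-N/2}.$$

*Proof sketch.* With its mean removed, $Ze$ is indistinguishable from a noise column. We restore the mean by a change of measure. The full proof is in Appendix A.5.

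**Comparing the two groups.** Write a unit-norm solution as $w=A\mu_{\rm maj}+B\mu_{\rm min}+w_{\rm noise}$. In the setting of Theorem 3 with $\kappa>2L$, the propositions give, to leading order,

$$A\ge\frac1{\sqrt{2L}},\qquad B\le\frac1{\sqrt\kappa}.$$

A monotone objective cannot learn much from the minority, and it cannot avoid learning from the majority. Since $\mu_{\rm min}\cdot w=s^2(B-\theta A)$, these two bounds give $\gamma^*$.

## 5. Escaping the lower bound

**Penalizing large margins.** Let $\bar m_{\rm maj}$ and $\bar m_{\rm min}$ be the mean margins of the two groups, and let ${\rm Var}_{\rm maj}(m)$ be the empirical variance on the majority.

**Proposition 3.** *In the setting of Theorem 3, the minimizer of the non-monotone objective $\frac12{\rm Var}_{\rm maj}(m)-\bar m_{\rm maj}-\bar m_{\rm min}$ has*

$$\gamma(w)=(1+o_P(1))\,(1-\theta)s^2/\sqrt\kappa.$$

This objective is the second-order expansion of $F_1^{\exp}$ at zero. It matches the best monotone objective for $\kappa\le2L$ and improves on it afterwards. For $s^2=L^{0.9}$ and $\kappa=L^{1.5}$, its worst-group error tends to $0$, while that of every monotone objective tends to $1$.

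**Penalizing the norm.** A norm penalty falls outside Definition 1, and it also escapes the bound. As the $L_2$ penalty tends to infinity, the direction of the reweighted estimator tends to that of the sum of the two group means of $y_ix_i$. For fixed variances this sum is $[2,0,0]+O_P(n_{\rm min}^{-1/2})$, whatever $N$ is. In the range of Theorem 1, then, a preference for small norm can remove the failure.

## 6. Related work

**Interpolating models.** The failure of reweighting after interpolation is studied by Sagawa et al. (2020) and Zhai et al. (2023). Kini et al. (2021), Behnia et al. (2022) and Wang et al. (2022) analyze modified losses that restore its effect. Wald et al. (2023) give a setting in which no interpolator with a non-negligible margin is invariant. These results concern models that fit their training data.

**Failure with fewer parameters than examples.** The closest work is Puli et al. (2023). In a related model with a noiseless core feature, they show that the max-margin classifier prefers a sufficiently rescaled shortcut once the dimension exceeds $Cn_{\rm min}\log(3n)$. The margin trade-off in Section 3.4 appears in their argument, and they propose non-monotone losses as a remedy. Their data is always separable, and their theorem concerns the minimum-norm separator. Our results hold on non-separable data, for all monotone objectives, with sharp constants.

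For class imbalance, Stromberg et al. (2025) show that weighted least squares can equalize the class errors only when the dimension is below twice the minority size. Lyu et al. (2025) give precise asymptotics for logistic regression and support vector machines. Mai and Liao (2019) optimize over convex losses for Gaussian mixtures, and Compton and Schramm (2026) prove a barrier for convex M-estimators in a planted regression problem. We know of no earlier worst-group lower bound for non-separable data that covers all monotone losses.

**Techniques.** Lemma 2 below is a standard width calculation from compressed sensing (Chandrasekaran et al., 2012). A similar logarithm appears in the storage capacity for biased patterns (Gardner, 1988). The existence argument in Theorem 2(a) follows Candès and Sur (2020). The offset objective is a variant of training alongside a bias-only model (Clark et al., 2019). The objective $F_1^{\exp}$ has the form of the infinitely imbalanced limit of logistic regression (Owen, 2007), and its analysis parallels the high-temperature phase of the random energy model (Derrida, 1981). Lemma 1 is in the spirit of monotone comparative statics (Topkis, 1978) and the sign symmetry of knockoffs (Barber and Candès, 2015).

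## 7. Discussion

Staying below the interpolation threshold is not enough to protect a minority. For monotone objectives, the number of features that can be tolerated is linear in the minority size and only logarithmic in the majority size.

Our results concern global minimizers for linear models on Gaussian data, and we report no experiments. They do not cover early stopping, local minima, or per-example weights computed from the features. When $s$ is fixed, the optimal error in Theorem 3 tends to $1/2$, so errors near $0$ or $1$ require a growing signal. Whether Lemma 1 has an analogue for models with learned features remains open.

## A. Proofs

### A.1 Notation and standard facts

Here $h\in\mathbb R^n$, $g\in\mathbb R^k$ and $G\in\mathbb R^{n\times k}$ have independent standard Gaussian entries. Besides Gaussian concentration and the Poincaré inequality for Lipschitz functions, we use four published results.

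**(F1) Isoperimetry** (Borell, 1975). If $S$ is closed and $\mathbb P(h\in S)\ge1/2$, then $\mathbb P({\rm dist}(h,S)\ge\varrho)\le\Phi(-\varrho)$ for $\varrho>0$.

**(F2) Escape through a mesh** (Gordon, 1988). Let $T$ be a closed set of unit vectors with width $\omega(T)=\mathbb E\max_{\alpha\in T}h\cdot\alpha$. If $u>0$ and $\omega(T)+u\le\sqrt{k-1}$, then $T$ meets $\ker G^\top$ with probability at most $e^{-u^2/2}$.

**(F3) Min-max comparison** (Gordon, 1988; Thrampoulidis et al., 2015). For closed sets $S,T$ of unit vectors and continuous $\chi$,

$$\mathbb P\Big(\min_{w\in S}\max_{\alpha\in T}\ \alpha^\top Gw+\chi(\alpha)\le0\Big)\le2\,\mathbb P\Big(\min_{w\in S}\max_{\alpha\in T}\ g\cdot w+h\cdot\alpha+\chi(\alpha)\le0\Big).$$

**(F4) Relative deviations** (Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma). For $m>k$ i.i.d. points in $\mathbb R^k$ with law $P$ and empirical law $P_m$, with probability at least $1-4e^{-k}$, every halfspace $H$ satisfies

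$$P(H)-P_m(H)\le2\sqrt{P(H)\,\frac{(k+1)\log(2em/(k+1))+k}{m}}.$$

We have $\psi(t)\le1+t^2$ for all $t$. For $t\ge0$, the formula $\psi(t)=(2\pi)^{-1/2}\int_0^\infty y^2e^{-(y+t)^2/2}dy$ gives $\psi(t)\le\min(1/2,t^{-3})\,e^{-t^2/2}$.

Since $F$ is lower semicontinuous, the events involving solutions are projections of Borel sets. They are therefore measurable in the completed probability space.

### A.2 Proof of Lemma 1

Condition on the restriction of $Z$ to $f^\perp$. This fixes $V=\{Zw:w\perp f\}$ and $C=C_f$, while $Zf\sim\mathcal N(Mf,I_n)$. For $x\in\mathbb R^n$, define the even function

$$\varphi(x)=\inf_{m\in V,\ c\in\mathbb R}F(m+cx).$$

Let $\mathcal P$ be the set of $x$ for which the infimum is attained with $c>0$ and $m+cx$ unsaturated. A solution with $w\cdot f>0$ exists exactly when $Zf\in\mathcal P$. A solution with $w\cdot f<0$ exists exactly when $Zf\in-\mathcal P$.

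Suppose $x\in\mathcal P$, with witness $(m,c)$, and $x'-x\in C$. Write $x'=x+v+q$ with $v\in V$ and $q\in(0,\infty)^n$. Then

$$\varphi(x')\le F(m-cv+cx')=F(m+cx+cq)<\varphi(x),$$

by monotonicity and because $m+cx$ is unsaturated. If also $x'\in-\mathcal P$, the same argument applies to the pair $(-x',-x)$ and gives $\varphi(x)<\varphi(x')$. This is a contradiction, so

$$(\mathcal P+C)\cap(-\mathcal P)=\emptyset.\tag{1}$$

(i) By (1), the set $\mathcal P\cap(-\mathcal P)$ meets each line parallel to $\mathbf 1$ at most once. It is therefore Lebesgue null.

(ii) The set $\mathcal D=-\mathcal P-C$ is open. By (1) and $C+C\subset C$, it is disjoint from $-\mathcal D$, so its standard Gaussian measure is at most $1/2$. Write $Zf=Mf+h$. Suppose that $Zf\in-\mathcal P$ and $\mathbb B(Mf,\varrho)\subset C$. For every $\|y\|\le\varrho$,

$$h+y=Zf-(Mf-y)\in\mathcal D.$$

Thus ${\rm dist}(h,\mathcal D^c)\ge\varrho$, and (F1) completes the proof. ∎

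### A.3 Proof of Theorem 1

**Lemma 2.** *For $x\in\mathbb R^n$, let $W(x)^2=\sum_i\psi(x_i)$. If $\varrho,u>0$ and $\varrho+u\le\sqrt{k-1}-W(x)$, then with probability at least $1-e^{-u^2/2}$,*

$$\mathbb B(x,\varrho)\subset{\rm range}(G)+(0,\infty)^n.$$

*Proof.* Suppose a point of the ball lies outside this open convex cone. A separating hyperplane gives a unit vector $\alpha\ge0$ with $G^\top\alpha=0$ and $\alpha\cdot x\le\varrho$. Let $T$ be the set of unit vectors $\alpha\ge0$ with $\alpha\cdot x\le\varrho$. On $T$ we have $h\cdot\alpha\le\|(h-x)_+\|+\varrho$. Hence $\omega(T)\le W(x)+\varrho$, and (F2) applies. ∎

**Minority error.** Take $f=-\mu_{\rm min}/s$, so that $Mf=(\theta s;-s)$. A model has minority error below $1/2$ exactly when $w\cdot f<0$. Let $t=\sqrt{2\log R}$ and

$$x=(t;-t/\theta)=\frac t{\theta s}Mf.$$

Then

$$W(x)^2\le\frac{n_{\rm maj}}{2R}+n_{\rm min}\Big(1+\frac{t^2}{\theta^2}\Big)=N^*.$$

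Apply Lemma 2 to the $N$ noise columns, with $\varrho=\Delta-u$. With probability at least $1-e^{-u^2/2}$, the cone $C_f$ contains $\mathbb B(x,\Delta-u)$. Rescaling by $\theta s/t$, it then contains $\mathbb B(Mf,u)$. By Lemma 1, the probability in question is at most $e^{-u^2/2}+\Phi(-u)\le\frac32e^{-u^2/2}$.

**Separability.** Let $G$ be the negative of the centered majority block of $Z$. If the data is separable, some unit $w$ has $Gw\le s\mathbf 1$. Apply (F3) with $S$ the unit sphere, $T$ the nonnegative unit vectors, and $\chi(\alpha)=-s\,\alpha\cdot\mathbf 1$. The probability of separability is at most

$$2\,\mathbb P\big(\|g\|-\|(h-s\mathbf 1)_+\|\ge0\big),\qquad g\in\mathbb R^{N+2},\ h\in\mathbb R^{n_{\rm maj}}.$$

The function inside is $\sqrt2$-Lipschitz, and its mean is at most $-\Delta'$ by the Poincaré inequality. Concentration gives the bound. ∎

### A.4 Proof of Proposition 1

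Fix $K>0$ and put $\lambda=K/\rho=o(\sqrt N)$. Let $\zeta$ be a standard Gaussian vector in the noise coordinates, independent of $Z$, and set

$$f=\frac{\lambda e+\zeta}{\sqrt{\lambda^2+\|\zeta\|^2}}.$$

Let $E$ be the event that some solution violates the conclusion. Let $E'$ be the event that some solution has $w\cdot f<0$.

First condition on $Z\in E$ and fix a violating solution $w$. The variable $\lambda\,w\cdot e+\zeta\cdot w_{\rm noise}$ is negative with probability at least $\Phi(-(1-\eta)K)$. Hence

$$\mathbb P(E')\ge\Phi(-(1-\eta)K)\,\mathbb P(E).$$

Next condition on $\zeta$. The space $f^\perp$ contains $\bar e$ and an $(N-1)$-dimensional space of noise directions. By rotation invariance of the noise and the hypothesis, $\mathbb B(Me,\rho\sqrt N)\subset C_f$ w.h.p., uniformly in $\zeta$. Since $Mf=\lambda Me/\sqrt{\lambda^2+\|\zeta\|^2}$, the cone $C_f$ then contains a ball around $Mf$ of radius

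$$\frac{K\sqrt N}{\sqrt{\lambda^2+\|\zeta\|^2}}=K+o_P(1).$$

Lemma 1 gives $\limsup\mathbb P(E')\le\Phi(-K)$. Therefore

$$\limsup\mathbb P(E)\le\frac{\Phi(-K)}{\Phi(-(1-\eta)K)},$$

which tends to zero as $K\to\infty$. ∎

### A.5 Proof of Proposition 2

Let $E$ be the event in question, and let $\mathbb P_0$ be the law of $Z_0=Z-Mee^\top$. This law is invariant under $Z_0\mapsto Z_0O$ for every rotation $O$ of the span of $e$ and the noise coordinates. Such a rotation maps each solution $w$ to $O^\top w$.

The laws $\mathbb P$ and $\mathbb P_0$ are equivalent, so the direction of a solution is also $\mathbb P_0$-almost surely unique. Averaging over a uniformly random $O$ gives, with $\zeta\sim\mathcal N(0,I_N)$ independent of $\xi$,

$$\mathbb P_0(E)\le\mathbb P(|\xi|>b\|\zeta\|)\le\mathbb Ee^{-b^2\|\zeta\|^2/2}=(1+b^2)^{-N/2}.$$

If $F$ is invariant along $Me$, then $Z$ and $Z_0$ have the same solutions and we are done. Otherwise, $\log(d\mathbb P/d\mathbb P_0)$ has law $\mathcal N(D^2/2,D^2)$ under $\mathbb P$. Split $E$ according to whether this variable exceeds $D^2/2+Du$. ∎

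### A.6 Proof of Theorem 2

For $t\in[\theta,1]$, let $e_t$ be the unit vector along $\mu_{\rm maj}+t\mu_{\rm min}$. Then $Me_t$ is a positive multiple of $(1-t\theta;\,t-\theta)$, and $M\bar e_t$ is a multiple of $(t;-1)$. In particular, $e_\theta\perp\mu_{\rm min}$ and $Me_\theta=(s';0)$.

**Part (b).** Take $e=-\mu_{\rm min}/s$ and $\bar e=e_\theta$. Let $(v,c)$ minimize $J$ with $c>0$, and set

$$x=vZ\bar e+c(\theta;-1)=vZ\bar e+(c/s)Me.$$

By the law of large numbers, $W(x)^2/n\to J(v,c)=\delta^*$ in probability. Condition on $Z\bar e$ and apply Lemma 2. W.h.p., ${\rm range}(G')+(0,\infty)^n$ contains the ball around $x$ of radius $\frac12(\sqrt\delta-\sqrt{\delta^*})\sqrt n$.

After translating by $-vZ\bar e$ and rescaling, this is the hypothesis of Proposition 1 with a constant $\rho>0$ that does not depend on $F$. So w.h.p. $w\cdot e\ge\rho\|w_{\rm noise}\|/2$.

Now apply Proposition 2 to $\bar e$, with $D\le s\sqrt n$, $u=\sqrt n$ and a sufficiently large constant $b$. W.h.p. $|w\cdot\bar e|\le b\|w_{\rm noise}\|$. Therefore

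$$\|w\|\le\big(1+2(1+b)/\rho\big)\,w\cdot e.$$

Since $\mu_{\rm min}\cdot w=-s\,w\cdot e$, it follows that $\gamma(w)$ is at most a negative constant.

**Part (a): choice of $t$.** With $h$ independent of $Z$, define

$$Q_t(v,c)=\frac1n\big\|\big(h-vZe_t-c(t;-1)\big)_+\big\|^2.$$

This function is convex in $(v,c)$. It converges pointwise in probability to a function $J_t$ that is continuous in $t$, with $J_\theta=J$. Each $J_t$ is coercive, because for $(v,c)\ne0$ the entries of $vZe_t+c(t;-1)$ are negative with positive probability in at least one group.

Pointwise convergence of convex functions is locally uniform. Hence $\min Q_t\to\min J_t$ in probability, and $\min J_t$ is continuous in $t$. Fix $t\in(\theta,1)$ with $\min J_t>\delta$.

**Existence of a solution.** Let $H={\rm span}\{Ze_t,(t;-1)\}$. W.h.p., $H$ contains no nonzero nonnegative vector. Such a vector would give a ray on which $Q_t$ is nonincreasing, whereas w.h.p. $Q_t>Q_t(0,0)$ on a large fixed circle.

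Let $\mathcal K=H+[0,\infty)^n$. We have ${\rm dist}(-h,\mathcal K)^2=n\min Q_t$, so the projection of $-h$ onto $\mathcal K$ has squared norm $\|h\|^2-n\min Q_t$. Conditionally on $H$, the unit vectors of $\mathcal K$ therefore have squared width at most

$$n-n\,\mathbb E_h\min Q_t=n\big(1-\min J_t+o_P(1)\big).$$

Here the bound $0\le\min Q_t\le\|h\|^2/n$ supplies uniform integrability.

Since $M\bar e_t\in H$, we have

$${\rm range}(Z)+\mathbb R(t;-1)=H+{\rm range}(G),$$

where $G$ is an $n\times(N+1)$ standard Gaussian matrix independent of $H$. Its range has the law of the kernel of an $(n-N-1)\times n$ Gaussian matrix. As $1-\delta>1-\min J_t$, (F2) shows that w.h.p. this range meets $\mathcal K$ only at $0$.

It follows that $H+{\rm range}(G)$ contains no nonzero nonnegative vector. The logistic loss is therefore coercive on this subspace and attains its minimum. The minimizer $w$ is almost surely nonzero. Otherwise the gradient of the loss at the best pure offset, which is a fixed nonzero vector, would be orthogonal to the noise columns. Every point is unsaturated for $F_t^{\rm off}$, so $w$ is a solution.

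**Error of the solution.** We have $Me_t\ge\beta\mathbf 1$ for a constant $\beta>0$. Choose $\lambda>0$ with $\psi(\lambda)<\delta/4$. By Lemma 2, w.h.p. ${\rm range}(G')+(0,\infty)^n$ contains $\mathbb B(\lambda\mathbf 1,\sqrt N/4)$. This cone is closed under scaling and under adding nonnegative vectors. Hence Proposition 1 applies to $e_t$ with $\rho=\beta/(4\lambda)$, and w.h.p. $w\cdot e_t\ge\rho\|w_{\rm noise}\|/2$.

The objective is invariant along $M\bar e_t$. Proposition 2 with $D=0$ thus gives $|w\cdot\bar e_t|=o_P(1)\|w_{\rm noise}\|$. Consequently

$$\gamma(w)\ge\frac\beta{1+2/\rho}-o_P(1).\qquad∎$$

### A.7 Proof of Theorem 3

Fix a small $\eta>0$. By passing to subsequences, we may assume that either $\kappa\le2L$ throughout or $\kappa>2L$ throughout.

**Part (a).** Normalize $\|w\|=1$ and write $w=A\mu_{\rm maj}+B\mu_{\rm min}+w_{\rm noise}$. Then

$$\gamma(w)=s^2\min(B-\theta A,\ A-\theta B).$$

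Take $e\perp\mu_{\rm maj}$ with $Me=(0;s')$. Then $w\cdot e=s'B$ and $D=s'\sqrt{n_{\rm min}}\to\infty$. Apply Proposition 2 with $u=\eta D/2$ and $b=(1+\eta)s'/\sqrt\kappa\to0$. The logarithm of the second term in its bound is

$$\tfrac12D^2\big[(1+\eta)-(1+\eta)^2+o(1)\big]\to-\infty.$$

So w.h.p. $|B|\le B_0:=(1+\eta)/\sqrt\kappa$.

Suppose $\kappa\le2L$. Averaging the two terms of the minimum with weights proportional to $1$ and $\theta$ gives

$$\gamma(w)\le s^2(1-\theta)B\le(1+\eta)\gamma^*.$$

Suppose instead $\kappa>2L$. Take $e=e_\theta$, so that $Me=(s';0)$ and $w\cdot e=s'A$. For $x=(\sqrt{2L};0)$,

$$W(x)^2\le N(2L)^{-3/2}+n_{\rm min}/2=o(N).$$

By Lemma 2, the hypothesis of Proposition 1 holds with $\rho=(1-\eta/2)s'/\sqrt{2L}$. Also $\rho\sqrt N\to\infty$, because $N/(2L)>n_{\rm min}$. Thus w.h.p.

$$A\ge A_0\|w_{\rm noise}\|,\qquad A_0:=(1-\eta)/\sqrt{2L}.$$

Since $\|w_{\rm noise}\|\ge1-sA-sB_0$ and $s=o(\tau)$, we obtain

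$$A\ge A_0\frac{1-sB_0}{1+sA_0}=(1-o(1))A_0.$$

Hence $\gamma(w)\le s^2(B_0-\theta A)\le\gamma^*+(2\eta+o(1))s^2/\tau$. In both cases, taking $\eta$ small proves (a).

**Part (b).** Set $t=(1-\eta)\tau/\sqrt\kappa$. Let $\bar z_{\rm min}$ be the minority sample mean, and let $g_i=z_i-\mu_{\rm maj}$ on the majority. Then $F_t^{\exp}(Zw)=\Lambda(w)-w^*\cdot w$, where

$$\Lambda(w)=\log\Big(\frac1{n_{\rm maj}}\sum_{i\in\rm maj}e^{-g_i\cdot w}\Big),\qquad w^*=\mu_{\rm maj}+t\bar z_{\rm min}.$$

The vector $w^*$ is independent of $\Lambda$, and $\|w^*\|=(1-\eta+o_P(1))\tau$.

We first bound $\Lambda$ from below. Put $u_0=(1-\eta/4)\sqrt{2L}$, so that $\Phi(-u_0)\gg Le^{-L}$. The complexity term in (F4) is $O(Le^{-L})$. Hence w.h.p. every halfspace of Gaussian mass at least $\Phi(-u_0)$ has empirical mass at least $1-o(1)$ times its Gaussian mass. Uniformly over $w$ with $0<\ell=\|w\|\le(1-\eta/2)\sqrt{2L}$, integrating the tails gives

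$$e^{\Lambda(w)}\ge(1-o(1))\int_{-\infty}^{u_0}\ell e^{\ell u}\Phi(-u)\,du\ge(1-o(1))\,e^{\ell^2/2}\,\Phi(u_0-\ell).$$

Since $u_0-\ell\to\infty$, we have $\Lambda(w)\ge\|w\|^2/2-o(1)$ throughout this ball.

Next let $Y=\exp(\Lambda(w^*)-\|w^*\|^2/2)$. It is nonnegative, has mean one, and is w.h.p. at least $1-o(1)$. Therefore $\mathbb E(Y-1)_+=\mathbb E(1-Y)_+\to0$, and $\Lambda(w^*)=\|w^*\|^2/2+o_P(1)$.

For any fixed $c>0$, it follows that, uniformly on the sphere $\|w-w^*\|=c$,

$$F_t^{\exp}(Zw)-F_t^{\exp}(Zw^*)\ge c^2/2-o_P(1).$$

By convexity, a minimizer $\hat w$ exists w.h.p., and $\|\hat w-w^*\|=o_P(1)$. It is a solution, because $F_t^{\exp}(m+c\mathbf 1)=F_t^{\exp}(m)-(1+t)c$. Finally,

$$\mu_{\rm min}\cdot\hat w=s^2(t-\theta+o_P(1)),\qquad\mu_{\rm maj}\cdot\hat w=s^2(1-\theta t+o_P(1)).$$

Since $t\le1$, we have $t-\theta\le1-\theta t$. Dividing by $\|\hat w\|$ gives

$$\gamma(\hat w)=s^2\Big(\frac1{\sqrt\kappa}-\frac\theta{(1-\eta)\tau}\Big)+o_P(s^2/\tau).$$

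Taking $\eta$ small proves (b). ∎

### A.8 Proof of Proposition 3

The minimizer is $w=S^{-1}(\mu_{\rm maj}+\mu_{\rm min}+\zeta)$. Here $S$ is the majority sample covariance, and $\zeta\sim\mathcal N(0,(n_{\rm maj}^{-1}+n_{\rm min}^{-1})I)$ is independent of $S$.

Since $N/n_{\rm maj}\to0$, we have $\|S-I\|_{\rm op}\to0$ in probability. Thus $\|w\|=(1+o_P(1))\sqrt\kappa$. For either group mean $\mu$,

$$\mu\cdot w=(1-\theta)s^2+o_P(s^2)+O_P(s/\sqrt{n_{\rm min}}).$$

Dividing gives the claim. ∎
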